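# Correct Policy Gradients for MPC-Based Policies from a Sublinear Number of Projections

Claude

*Autonomous unpublished manuscript*

Abstract— **When exploration is projected on the feasible set of an MPC scheme, the deterministic policy gradient is biased unless the mean and covariance of the projected exploration are accounted for. We ask how many projections per time step a correct gradient requires. For convex constraints on $m$ inputs, we show that about $m^{2/3}$ projections suffice, far fewer than are needed to form a sample covariance of full rank. The underlying result is that one can find a point well inside an arbitrary convex body with a number of projections that is sublinear in its dimension and polylogarithmic in its aspect ratio. Conversely, with fewer than about $m^{1/3}$ projections per step, no black-box method can identify even the sign of the gradient from polynomially many samples. In high dimension, we determine the required number up to a logarithmic factor: it is the inverse width of the feasible set.**

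## I. Introduction

Reinforcement Learning (RL) improves a policy by trying inputs that the policy would not have chosen. On a constrained system, these inputs are commonly made safe by projecting them on the feasible set of a Model Predictive Control (MPC) scheme or of a safety filter [10], [13]. Each projection is an optimization problem, and only a limited number can be solved in one sampling period.

Gros and Zanon [10] showed that the projection biases the Deterministic Policy Gradient (DPG) method of [16]. They corrected the bias using the mean and covariance of the projected exploration. To obtain these moments they sample many projections at every visited state, and they report knowing no simple alternative. Cheaper corrections are available if the controller is modified, through an interior-point relaxation [9] or a tightening of its constraints [12]. This leaves open what a correct gradient costs when only the projection is available.

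One way out is to move the center of the exploration to a nearby point surrounded by a feasible ball. Isotropic exploration in that ball is undistorted, so its moments are known. However, the general methods for finding such a point use at least a linear number of oracle calls in the dimension $m$. Barycentric spanners use $O(m^2\log m)$ linear optimizations [1]. Cutting-plane methods use $m$ separations up to logarithmic factors [17], which is optimal for that oracle [14]. Sampling by projected Langevin dynamics has a much larger polynomial bound [5].

We show that projections break this linear barrier. Let $1/\kappa$ be the width of the feasible set near the policy, and let $k$ be the number of projections per step needed to estimate the gradient from polynomially many samples. Up to logarithmic factors, for every fixed $\nu>0$,

$$\min\{\kappa,\;m^{1/3}\}\;\lesssim\;k\;\lesssim\;\min\{\kappa,\;m^{2/3+\nu}\}.\tag{1}$$

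The upper bound requires no smoothness or polyhedral structure of the feasible set. The lower bound holds for linear MPC with noise-free costs. To our knowledge, neither a sublinear upper bound nor a polynomial lower bound was known for this oracle. The upper bound $\kappa$ is an application of acceleration [2], included because it makes (1) tight for $\kappa\le m^{1/3}$.

Several tools are borrowed. Leapfrog steps with redrawn velocities come from Hybrid Monte Carlo [6], and random quadrature nodes from [15], [4]. Improving a hidden aspect ratio in stages recalls the rescaled perceptron [7], although we cannot change the metric of the projection. The lower bound uses random rotations, as in [18], and blocks of slowly varying size, as in [11].

Section II states the problem. Section III constructs the interior point, and Section IV derives the policy gradient from it. Section V proves the lower bound. An example and conclusions follow in Sections VI and VII.

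## II. Background

Consider a Markov Decision Process with state $s$, input $a\in\mathbb R^m$ and a deterministic policy $\pi_\theta$ with action-value function $Q$. Up to a normalization, the policy gradient is [16]

$$g=\mathbb E_{s\sim\varrho}\big[\nabla_\theta\pi_\theta(s)\,\nabla_aQ(s,\pi_\theta(s))\big],\tag{2}$$

where $\varrho$ is the discounted state distribution. The policy is the first input of an MPC scheme whose set of feasible first inputs is $\mathbb U_\theta(s)$. An exploration $e$ is admissible if it belongs to

$$K(s)=\mathbb U_\theta(s)-\pi_\theta(s)\ni 0.$$

A disturbance $d$ is made admissible by the projection

$$\Pi(d)=\arg\min_{e\in K(s)}\|e-d\|^2.\tag{3}$$

If $e$ has mean $\mu_e(s)$ and covariance $\Sigma_e(s)$, the corrected advantage approximation of [10] is

$$\hat A^w=w^\top\nabla_\theta\pi_\theta\,M\,(e-\mu_e),\qquad M=\sigma\Sigma_e^{-1},\tag{4}$$

where $\sigma>0$ is a scale and $w$ is fitted by least squares.

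Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $O(\cdot)$ hides only such constants. The closed Euclidean ball is $\mathbb B(x,\rho)$, and $\mathbb B=\mathbb B(0,1)$.

### A. Methods with a Budget of Projections

A *method with budget $k$* runs for $n$ steps. At each step it receives an independent state $s\sim\varrho$, together with $\pi_\theta(s)$ and $\nabla_\theta\pi_\theta(s)$. It evaluates (3) at up to $k$ adaptively chosen points. It then applies $e=\Pi(d)$ for a $d$ of its choice, which allows any admissible exploration, and observes a return $Y$ with conditional mean $Q(s,\pi_\theta(s)+e)$. Finally, it outputs an estimate $\hat g$. Randomness, memory and other computations are unrestricted.

*Assumption 1:* For some known $\kappa\ge1$ and every $s$:

a. $K(s)$ is closed and convex, and $K(s)\cap\mathbb B$ has width at least $1/\kappa$ in every direction.

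b. On the feasible inputs, $\nabla_aQ(s,\cdot)$ is 1-Lipschitz and has norm at most 1.

c. $\|\nabla_\theta\pi_\theta(s)\|\le1$ and $|Y|\le1$.

The constants in b. and c. are set to one for readability. Assumption 1a. allows the policy to lie at a vertex where any number of constraints are active.

## III. Centering the exploration

This section concerns a single convex set, and proves our main result.

*Theorem 1:* Let $K\subseteq\mathbb R^m$ be closed and convex, with $0\in K$. Suppose that $K$ contains a ball of radius $\delta/\chi$ centered in $\mathbb B(0,\delta)$, where $\delta>0$ and $\chi\ge1$ are given. Let $\nu\in(0,1]$ and let $J\ge1$ be an integer. There is a randomized algorithm that uses at most

$$C\,J\,m^{2/3+\nu}\log^2(2m\chi)$$

projections on $K$ and returns $\bar x\in K\cap\mathbb B(0,\delta/2)$ such that, with probability at least $1-2^{-J}$,

$$\mathbb B(\bar x,\rho)\subseteq K,\qquad \rho=\frac{\delta}{J}\,(2m\chi)^{-C/\nu}.\tag{5}$$

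Let $r(\xi)=\xi-\Pi(\xi)$ be the residual of the projection. It is the gradient of $\frac12\mathrm{dist}(\xi,K)^2$ and satisfies

$$\|r(\xi)-r(\xi')\|^2\le\langle r(\xi)-r(\xi'),\xi-\xi'\rangle,\tag{6}$$

$$\langle r(\xi),x\rangle\le\langle r(\xi),\Pi(\xi)\rangle\le\|\xi\|^2\qquad\forall x\in K.\tag{7}$$

The algorithm simulates a particle at position $z+q$, subject to the force $-r$. The velocity of $q$ is redrawn regularly, which keeps the position random in every direction. The velocity of $z$ is never redrawn, so it records the total impulse of the constraints. An entropy argument shows that the redraws cannot keep adding energy, hence that the average force is small. We will deduce that the projected particle has room to move *away* from the hidden ball. By convexity, this improves the aspect ratio seen from the particle.

### A. An Integrator with Small Expected Energy Error

Let $T\ge2$. For positions $X=(z,q)\in\mathbb R^{2m}$, velocities $W=(v,p)\in\mathbb R^{2m}$ and $\omega=(X,W)$, define

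$$U(X)=\tfrac12\|r(z+q)\|^2+\tfrac12\|q\|^2+\frac{\|z\|^2}{2T^2},\qquad H(\omega)=U(X)+\tfrac12\|W\|^2.$$

The gradient

$$F(X)=\nabla U(X)=\big(r(z+q)+z/T^2,\;\;r(z+q)+q\big)\tag{8}$$

is 3-Lipschitz and costs one projection. Moreover, $\|F\|\le C\sqrt U$, and $\sqrt H$ is $C$-Lipschitz.

The leapfrog step $\Lambda_t(X,W)=(X',W')$ is

$$X'=X+tW-\tfrac{t^2}2F(X),\qquad W'=W-\tfrac t2\big(F(X)+F(X')\big).$$

It is a composition of three shears, so it preserves volume, and its inverse is $\Lambda_{-t}$. Since $F$ is only Lipschitz, its energy error can be of order $t^2H$. We cancel this error in expectation by a randomized extrapolation. For $0<h\le1$ and independent uniform $\tau,\tau'\in[0,1]$, set

$$\Lambda^\tau=\Lambda_{(1-\tau)h}\circ\Lambda_{\tau h},\qquad S=\Lambda^{\tau'}\circ\Lambda_{-h}\circ\Lambda^\tau.\tag{9}$$

Given $\omega$, we write

$$X_\tau=X+\tau hW-\tfrac12\tau^2h^2F(X),\qquad F_\tau=F(X_\tau).\tag{10}$$

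*Lemma 1:* Fix $\omega$ and let $R=\sqrt{H(\omega)}$. With expectations taken over $\tau,\tau'$:

a. $\mathbb E\,H(S\omega)=H(\omega)+O(h^4R^2)$.

b. The expected velocity of $S\omega$ is $W-h\int_0^1F_\tau\,d\tau+O(h^4R)$.

c. For all $\tau,\tau'$, the map $S$ is a volume-preserving bijection of the form $S\omega=(X+hW+A(\omega),\,W+B(\omega))$, where $A$ is $Ch^2$-Lipschitz and $B$ is $Ch$-Lipschitz.

*Proof:* Each $\Lambda_t$ with $|t|\le h$ has the form in c., with $tW$ in place of $hW$. Composing the five steps in (9), whose lengths add up to $h$, proves c.

Next, note that $F_\tau-F_0=O(hR)$. By direct substitution, the position and velocity of $\Lambda^\tau\omega$ are

$$X_1-\tfrac{h^2}2(1-\tau)(F_\tau-F_0),\qquad W-\tfrac h2\big(\tau F_0+F_\tau+(1-\tau)F_1\big)+O(h^4R).\tag{11}$$

In the norm $\|\omega\|_h=\|X\|+h\|W\|$, this point is within $O(h^3R)$ of $\Lambda_h\omega$. The map $\Lambda_{-h}$ is $C$-Lipschitz in that norm. Hence $\omega'=\Lambda_{-h}\Lambda^\tau\omega$ satisfies

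$$\|\omega'-\omega\|_h=O(h^3R),\qquad H(\omega')\le CR^2.\tag{12}$$

Put $P(\omega)=\frac12(F_0+F_1)$ and $I(\omega)=\int_0^1F_\tau\, d\tau$. Both are $C$-Lipschitz for $\|\cdot\|_h$. By (11), the three maps forming $S$ have conditional expected velocity increments

$$-\tfrac h2(P+I)(\omega),\qquad hP(\omega'),\qquad-\tfrac h2(P+I)(\omega'),$$

up to $O(h^4R)$. Adding them and using (12) proves b.

For a., introduce the error of the trapezoidal rule,

$$\Theta(X,X')=U(X')-U(X)-\tfrac12\langle F(X)+F(X'),X'-X\rangle.$$

It equals $\int_0^1\langle F(X+\lambda(X'-X))-\frac12F(X)-\frac12F(X'),\,X'-X\rangle\, d\lambda$. Moving its arguments by at most $\eta$ therefore changes it by $O(\eta\|X'-X\|+\eta^2)$. Expanding the kinetic energy shows that a leapfrog step changes $H$ by exactly

$$\Theta(X,X')+\tfrac{t^2}8\big(\|F(X')\|^2-\|F(X)\|^2\big).\tag{13}$$

Let $D(\omega)=H(\Lambda_h\omega)-H(\omega)$ and $a_\tau=h^2\langle F_\tau-F_0,F_0\rangle$. Write $\simeq$ for equality up to $O(h^4R^2)$. Then $h^2(\|F_\tau\|^2-\|F_0\|^2)\simeq2a_\tau$, and (11)–(13) give

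$$D(\omega')\simeq D(\omega)\simeq\Theta(X,X_1)+\tfrac14a_1,\tag{14}$$

$$H(\Lambda^\tau\omega)-H(\omega)\simeq\Theta(X,X_\tau)+\Theta(X_\tau,X_1)+\tfrac14\big[(2\tau-1)a_\tau+(1-\tau)^2a_1\big].\tag{15}$$

The two $\Theta$ terms in (15) add up to

$$U(X_1)-U(X)-\tfrac12\langle F_\tau,X_1-X\rangle-\tfrac12\langle F_0,X_\tau-X\rangle-\tfrac12\langle F_1,X_1-X_\tau\rangle.$$

From (10),

$$X_1-X=\partial_\tau X_\tau+(\tau-\tfrac12)h^2F_0,\qquad \mathbb E X_\tau=\tfrac12(X+X_1)+\tfrac1{12}h^2F_0.$$

Since $\mathbb E\langle F_\tau,\partial_\tau X_\tau\rangle=U(X_1)-U(X)$, the two $\Theta$ terms have expectation

$$\tfrac12\Theta(X,X_1)-\tfrac12\mathbb E\big[(\tau-\tfrac12)a_\tau\big]+\tfrac1{24}a_1.$$

The last term of (15) has expectation $\frac12\mathbb E[(\tau-\frac12)a_\tau]+\frac1{12}a_1$. Comparing the sum with (14), we obtain

$$\mathbb E\,H(\Lambda^\tau\omega)-H(\omega)\simeq\tfrac12D(\omega).$$

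The three maps forming $S$ thus contribute $\frac12D(\omega)$, $-D(\omega')$ and $\frac12D(\omega')$ to the expected change of energy. By (14), these cancel up to $O(h^4R^2)$. ∎

### B. One Stage

Fix $\beta\in(0,1/36]$, a small absolute constant $c_0$, and then a large absolute constant $C_0$. Let $t_0=c_0\beta$, and let $T$ be the smallest multiple of $t_0$ exceeding $C_0\beta^{-3}\sqrt{m\log(m/\beta)}$. Set

$$b=\lceil t_0T^{1/3}\rceil,\qquad h=t_0/b,\qquad N=T/h.$$

Then $N$ is a multiple of $b$, $Nh^4\le1$ and $N\le2T^{4/3}$. A *stage* on $K$ is the following procedure.

1. Draw $\omega$ from the standard Gaussian distribution on $\mathbb R^{4m}$.
2. For $j=0,\dots,N-1$: if $b$ divides $j$, redraw $p\sim\mathcal N(0,I)$. Call the current state $\omega_j$, and apply $S$ with fresh $\tau,\tau'$.
3. Draw $j\in\{0,\dots,N-1\}$ and $\tau\in[0,1]$ uniformly and independently. Let $(z,q)$ be the point $X_\tau$ associated with $\omega_j$, and let $\xi=z+q$.
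4. Return $y=\Pi(\xi)$ if its norm is at most $T^3$, and $y=0$ otherwise.

A stage uses $O(T^{4/3})$ projections.

*Lemma 2:* Fix $x^\circ\in K$ with $\|x^\circ\|\ge T^4$, and let $u=x^\circ/\|x^\circ\|$. With probability at least $3/4$, there exist $t\in[t_0/200,\,t_0]$ and $y'\in K$ such that

$$\|y'-y+tu\|\le\beta t.\tag{16}$$

*Proof:* We first bound the energy. Let $H_0\le H$ be $H$ without the term in $r$. For a random state with differential entropy $\mathrm{Ent}$, define

$$\mathcal F=\mathbb EH-\mathrm{Ent}+\log\int e^{-H_0/2}.$$

The last term equals $2m\log(4\pi)+m\log T$. The Gibbs inequality $\mathrm{Ent}\le\frac12\mathbb EH+\log\int e^{-H/2}$ gives $\mathbb EH\le2\mathcal F$. Initially, $\mathbb EH\le3m$ and $\mathrm{Ent}=2m\log(2\pi e)$, so $\mathcal F\le m(3+\log T)$.

Up to an additive constant, $\mathcal F$ is the relative entropy with respect to the density proportional to $e^{-H}$. Redrawing $p$ preserves that density, so it does not increase $\mathcal F$. For fixed $\tau,\tau'$, the map $S$ preserves entropy by Lemma 1c., and mixing over $\tau,\tau'$ cannot decrease entropy. By Lemma 1a., a step therefore multiplies $\mathcal F$ by at most $1+Ch^4$. As $Nh^4\le1$, throughout the stage

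$$\mathbb EH\le CE,\qquad E:=m\log T.\tag{17}$$

We next bound the average residual. At the point selected in step 3, (17) gives $\mathbb EU\le CE$, and hence

$$\mathbb E\|z\|^2+\mathbb E\|\xi\|^2\le CT^2E.\tag{18}$$

The velocity $v$ is never redrawn. Summing Lemma 1b. over the $N$ steps and using (8), its initial and final values satisfy

$$\mathbb E[v_N-v_0]=-T\,\mathbb E\big[r(\xi)+z/T^2\big]+O(Nh^4\sqrt E).$$

Together with (17) and (18), this yields

$$\|\mathbb E\,r(\xi)\|\le C\sqrt E/T.\tag{19}$$

Let $t=((j\bmod b)+\tau)h$ be the time between the last redraw and the selected point. It is uniform on $[0,t_0]$. Put $\Delta=\|r(\xi+tu)-r(\xi)\|$. Apply (6), then (7) with $x=x^\circ$, and then (18) and (19):

$$\mathbb E\frac{\Delta^2}{t}\le\mathbb E\langle r(\xi+tu)-r(\xi),u\rangle\le\frac{\mathbb E\|\xi+tu\|^2}{T^4}+\|\mathbb E\,r(\xi)\|\le C\Big(\frac E{T^2}+\frac{\sqrt E}T\Big).$$

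For $C_0$ large, the right-hand side is an arbitrarily small multiple of $\beta^2t_0$. Markov's inequality then gives

$$\mathbb P\big[t<t_0/200\ \text{ or }\ \Delta>\beta t/2\big]\le1/100.\tag{20}$$

This controls a displacement along $u$, whereas (16) concerns $-u$. To reverse the direction, consider a modified run with the same random draws, except that $u$ is added to the last redraw of $p$ before the selected point.

By Lemma 1c., after $i\le b$ further steps the two states differ by at most $(1+Ch)^i\le C$. Summing the increments, the velocities differ by $(0,u)+O(ih)$ and the positions by $ih(0,u)+O(i^2h^2)$. By (10), the modified run selects

$$\xi^*=\xi+tu+O(t^2).$$

For $c_0$ small, it follows that $\|r(\xi^*)-r(\xi^*-tu)\|\le\Delta+\beta t/2$.

Call a run *bad* if $t<t_0/200$, or if its selected point $\xi$ satisfies $\|r(\xi)-r(\xi-tu)\|>\beta t$. By (20), the modified run is bad with probability at most $1/100$. Given $j$, the laws of the draws in the two runs differ in a single Gaussian vector, whose mean is shifted by a unit vector. The likelihood ratio therefore has second moment $\exp(1)$. By the Cauchy–Schwarz inequality, the actual run is bad with probability at most $\sqrt{\exp(1)/100}<1/5$.

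By (18), also $\mathbb P[\|\xi\|>T^3]\le1/20$. Outside these two events, $y=\Pi(\xi)$, and $y'=\Pi(\xi-tu)$ satisfies $y'-y+tu=r(\xi)-r(\xi-tu)$. This proves (16). ∎

### C. Iterating the Stages

*Proof of Theorem 1:* We may assume $K\ne\mathbb R^m$. For $x\in K$ and $d>0$, define the aspect ratio

$$\chi(x,d)=\min\{d/\rho:\ \mathbb B(x^\circ,\rho)\subseteq K,\ \|x^\circ-x\|\le d\}.$$

Contracting a ball toward $x$ shows that $\chi(x,d)$ does not increase when $d$ decreases.

Let $\beta=\min\{1/36,m^{-\nu/4}\}$, $x_0=0$ and $d_i=\delta T^{-6i}$. Run a stage on $(K-x_i)/\sigma_i$, where $\sigma_i=d_i/T^5$, and set $x_{i+1}=x_i+\sigma_iy$. Each projection on the rescaled set costs one projection on $K$. Writing $\chi_i=\chi(x_i,d_i)$, we claim that, conditionally on the past,

$$\chi_{i+1}\le2\chi_i\ \text{ always},\qquad \chi_{i+1}\le3\beta\chi_i\ \text{ with probability at least }3/4.\tag{21}$$

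We work in the rescaled coordinates, where $d_i$ becomes $T^5$ and $d_{i+1}$ becomes $1/T$. Take a feasible ball $\mathbb B(x^\circ,\rho)$ with $\|x^\circ\|\le T^5$ and $T^5/\rho=\chi_i$. Since $\|x^\circ-y\|\le2T^5$, the first claim holds. If $\|x^\circ\|<T^4$, then $\|x^\circ-y\|\le2T^4\le2\beta T^5$, and the second holds too.

Otherwise, suppose that (16) holds, and set $\alpha=t/\|x^\circ\|\le\beta$. The ball $(1-\alpha)y'+\alpha\mathbb B(x^\circ,\rho)$ is feasible and has radius $\alpha\rho$. Its center differs from $y$ by

$$(1-\alpha)(y'-y+tu)+\alpha tu-\alpha y,$$

which has norm at most $3\beta t$. Since $1/T\le3\beta t$, we obtain

$$\chi_{i+1}\le\frac{3\beta t}{\alpha\rho}=\frac{3\beta\|x^\circ\|}{\rho}\le3\beta\chi_i.$$

This proves (21).

Run $i_*=\lceil4\log(2\chi)/\log(1/\beta)\rceil$ stages. By Markov's inequality, with probability at least $1/2$, at least half of them satisfy the second bound in (21). In that case,

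$$\chi_{i_*}\le\chi\,(6\beta)^{i_*/2}\le\chi\,\beta^{i_*/4}\le\tfrac12,$$

which implies $\mathbb B(x_{i_*},d_{i_*})\subseteq K$. In every case, $\|x_{i_*}\|\le\sum_i\sigma_iT^3\le\delta/2$.

Let $\bar x$ be the average of the outputs of $J$ independent repetitions. If one of them succeeds, convexity gives $\mathbb B(\bar x,d_{i_*}/J)\subseteq K$. We have $\log T\le(C/\nu)\log(1/\beta)$ and $\log T\le C\log(2m)$. Thus $6i_*\log T\le(C/\nu)\log(2m\chi)$, which gives (5).

The number of projections is $O(Ji_*T^{4/3})$, where $i_*\le C\log(2\chi)$ and $T^{4/3}\le Cm^{2/3+\nu}\log(2m)$. ∎

The choice $\nu=1/\log_2(2m)$ gives $m^{2/3}$ projections up to logarithmic factors, with a quasi-polynomially small radius. The algorithm stores no matrix and performs $O(m)$ arithmetic operations per projection.

## IV. Policy gradient from few projections

We now apply Theorem 1 at every visited state.

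*Theorem 2:* Let Assumption 1 hold, and let $\varepsilon\in(0,1/2)$ and $\nu\in(0,1]$. One can achieve $\mathbb E\|\hat g-g\|^2\le\varepsilon^2$ with either

(i) budget $C\nu^{-1}m^{2/3+\nu}\log^3(2m\kappa/\varepsilon)$ and $(2m\kappa/\varepsilon)^{C/\nu}$ steps, or

(ii) budget $C\kappa\log(2m/\varepsilon)$ and $(2m\kappa/\varepsilon)^C$ steps.

*Proof:* (i) By Minkowski's centroid inequality, a convex body of minimal width $w$ contains a ball of radius $w/(m+1)$. Since $\delta(K(s)\cap\mathbb B)\subseteq K(s)$ for $\delta\le1$, Theorem 1 applies with $\chi=(m+1)\kappa$. Take $\delta=\varepsilon/3$, draw $u$ uniformly on the unit sphere, and set

$$e=\Pi(\bar x+\rho u),\qquad G=\frac m\rho\,Y\,\nabla_\theta\pi_\theta(s)\,u.\tag{22}$$

When (5) holds, $e=\bar x+\rho u$. By the divergence theorem, as in [8], the conditional mean of $(m/\rho)Yu$ is then the average of $\nabla_aQ$ over $\pi_\theta(s)+\mathbb B(\bar x,\rho)$. This average is within $\delta$ of $\nabla_aQ(s,\pi_\theta(s))$. Since $\|G\|\le m/\rho$ always,

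$$\|\mathbb EG-g\|\le\delta+2^{1-J}m/\rho.$$

A choice $J=O(\nu^{-1}\log(2m\kappa/\varepsilon))$ makes the last term at most $\varepsilon/3$. Averaging $\lceil9m^2/(\rho\varepsilon)^2\rceil$ copies of $G$ proves (i).

(ii) Let $u$ be a unit vector, $\delta\le1$ and $w=\delta u/\kappa$. By Assumption 1a., there is an $x^*$ such that $x^*$ and $x^*+w$ both lie in $K(s)\cap\mathbb B(0,\delta)$. Minimize $\varphi(x)=\frac12\|r(x+w)\|^2$ over $K(s)$ by FISTA, starting at $0$. Each iteration uses two projections.

By [2, Theorem 4.4], $\varphi(x_j)\le2\delta^2/(j+1)^2$. The proof of that theorem also gives $\|t_jx_j-(t_j-1)x_{j-1}-x^*\|\le\delta$ for weights $t_j\ge1$, so $\|x_j-x^*\|\le\delta$ by induction. After $\lceil4\kappa\rceil$ iterations, $x=x_j$ and $y=\Pi(x+w)$ therefore satisfy

$$\|x\|,\|y\|\le3\delta,\qquad\|u-(\kappa/\delta)(y-x)\|\le\tfrac12.$$

Repeating this on the normalized remainder gives $J$ such pairs, with

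$$\Big\|u-\frac\kappa\delta\sum_{i=0}^{J-1}\lambda_i(y^i-x^i)\Big\|\le2^{-J},\qquad0\le\lambda_i\le2^{-i}.$$

By Assumption 1b., the sum $(\kappa/\delta)\sum_i\lambda_i[Q(s,\pi_\theta+y^i)-Q(s,\pi_\theta+x^i)]$ is within $9\delta+2^{-J}$ of $\langle u,\nabla_aQ(s,\pi_\theta)\rangle$. Apply one endpoint, drawn with probability proportional to $\lambda_i$. Weighting its return gives an unbiased estimate $Z$ of that sum, with $|Z|\le4\kappa/\delta$.

Take $u$ uniformly among the coordinate vectors and $G=mZ\,\nabla_\theta\pi_\theta\,u$. The bias is at most $\sqrt m(9\delta+2^{-J})$. Choose $\delta=c\varepsilon/\sqrt m$ and $J=O(\log(2m/\varepsilon))$, and average. ∎

On the event (5), the exploration (22) has conditional mean $\bar x$ and covariance $(\rho^2/m)I$ exactly. The approximation (4) then applies with $M=I$ and $\mu_e=\bar x$, and no moment has to be estimated.

## V. Projections that cannot be avoided

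We construct a feasible set that reveals its directions one block at a time. In this section, each of the $k$ adaptive projections may be replaced by a *batch* of simultaneous projections. The sampling procedure of [10] is a single batch.

*Lemma 3:* Let $\ell=4(k+1)$ and $m\ge6\ell^2$. There exist a polytope $K_0\subseteq\mathbb B$, containing $0$ and of width at least $1/(4\ell)$, and a subspace $\mathcal H$ of dimension at least $m/2$, with the following property. Let $O$ be a uniformly random orthogonal matrix. Any randomized procedure that makes at most $q$ projections on $OK_0$ in $k+1$ batches receives only answers orthogonal to $O\mathcal H$, except with probability at most $2\ell q\exp(-cm/\ell^3)$.

*Proof:* Let $b=\lfloor2m/(3\ell^2)\rfloor\ge8m/(15\ell^2)$. Split $\mathbb R^m$ into orthogonal blocks $E_1,\dots,E_\ell$, of dimensions $m_j=(2\ell-j)b$ for $j\ge2$. The first block takes the remaining $m_1\ge(2\ell-1)b$ dimensions. Put $V_i=E_1\oplus\dots\oplus E_i$ and $\mathcal H=V_{k+1}^\perp$. Then $\dim\mathcal H\ge\frac{3\ell}4\cdot\frac{5\ell}4\,b\ge m/2$.

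In $E_j$, choose a unit vector $u_j$ and a symmetric polytope $P_j$ lying between the centered balls of radii $\frac12(1-m^{-1/2})$ and $\frac12$. Define

$$D_j=u_j+P_j,\qquad G_j=2\sum_{i<j}u_i+D_j,\qquad K^i=\mathrm{conv}(\{0\}\cup G_1\cup\dots\cup G_i)\subseteq V_i.$$

The polytope $K^\ell$ lies in $\mathbb B(0,2\sqrt\ell)$. Every unit vector has a block of norm at least $\ell^{-1/2}$, so $K^\ell$ has width at least $1/(2\sqrt\ell)$. We take $K_0=K^\ell/(2\sqrt\ell)$. The scale plays no role below, so let $\Pi$ denote the projection on $K^\ell$.

Let $\psi_j(d)=\max_{x\in G_j}\langle x,d\rangle$. We claim that

$$\psi_{j+1}(d)<\psi_j(d)\ \text{ for all }i\le j<\ell\quad\Longrightarrow\quad\Pi(d)\in K^i.\tag{23}$$

By the symmetry of $P_j$,

$$\psi_{j+1}(d)-\psi_j(d)=\max_{x\in D_{j+1}}\langle x,d\rangle+\min_{x\in D_j}\langle x,d\rangle.\tag{24}$$

Points of $D_j$ make an angle of at most $30^\circ$ with $u_j$, so their pairwise inner products are nonnegative. The $j$-th block of any point of $K^\ell$ lies in the cone generated by $D_j$. Replacing $d$ by $d-\Pi(d)$ therefore cannot increase (24). Hence $\psi_j(d-\Pi(d))<\psi_i(d-\Pi(d))$ for all $j>i$. As $\Pi(d)$ maximizes $\langle\cdot,d-\Pi(d)\rangle$ over $K^\ell$, it lies in $K^i$. This proves (23).

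Now suppose that the component of $d$ in $V_{i-1}^\perp$ is uniform on a centered sphere of positive radius. For $j\ge i$, the sign of (24) depends only on the direction of that component. We may thus replace the component by a standard Gaussian vector $\zeta$. With $\zeta_j$ denoting its blocks, (24) is at most

$$\langle u_j+u_{j+1},\zeta\rangle+\tfrac12\|\zeta_{j+1}\|-\tfrac12(1-m^{-1/2})\|\zeta_j\|.$$

This function is 3-Lipschitz. Since $\sqrt{m_j}-1\le\mathbb E\|\zeta_j\|\le\sqrt{m_j}$, its mean is at most

$$1-\tfrac12\big(\sqrt{m_j}-\sqrt{m_{j+1}}\big)\le1-\tfrac18\sqrt{m/\ell^3}.$$

An $a$-Lipschitz function of $\zeta$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(2a^2))$ [3]. A union bound over $j$ and (23) give

$$\mathbb P[\Pi(d)\notin K^i]\le2\ell\exp(-cm/\ell^3).\tag{25}$$

If the radius is zero, apply (23) to $d-\eta\sum_{j\ge i}u_j$ and let $\eta\downarrow0$. By continuity, $\Pi(d)\in K^i$, so (25) still holds.

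Finally, simulate the procedure by answering its $i$-th batch with projections on $OK^i$. A query $d$ of that batch depends on $O$ only through the restriction of $O$ to $V_{i-1}$. Given this restriction and the randomness of the procedure, the component of $O^\top d$ in $V_{i-1}^\perp$ is uniform on a sphere. By (25), except with the stated probability, every true projection lies in the corresponding $OK^i$ and so equals the simulated answer. The true and simulated runs then coincide, and all answers lie in $OV_{k+1}$. ∎

*Theorem 3:* Consider a method that runs for $n$ steps, with $k$ batches and at most $q$ projections per step, the applied one included. Suppose that

$$k+1\le c\,\min\Big\{\kappa,\ \Big(\frac m{\log(2mnq)}\Big)^{1/3}\Big\}.\tag{26}$$

Then there are a linear MPC scheme with a scalar parameter and a noise-free linear cost, satisfying Assumption 1, for which $|g|\ge1/4$ and $\mathbb P[\hat g\,g\le0]\ge2/5$.

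*Proof:* For $c$ small, (26) gives $m\ge6\ell^2$, $4\ell\le\kappa$ and $2\ell nq\exp(-c'm/\ell^3)\le1/10$, where $c'$ is the constant of Lemma 3.

Let the state space be a large finite subset of the unit circle. The initial state and all later states are independent and uniform, regardless of the input. Attach an independent uniform orthogonal matrix $O_s$ to each state, and form the polytope

$$\mathcal Z=\mathrm{conv}\bigcup_s\{s\}\times O_sK_0.$$

Each state is an extreme point of the disk, so the slice of $\mathcal Z$ at $s$ is $O_sK_0$. For a fixed unit vector $v$, consider the MPC scheme of horizon one

$$\min_a\ \|a-\theta v\|^2\quad\text{s.t.}\quad(s,\,a-\theta v)\in\mathcal Z.$$

Then $\pi_\theta(s)=\theta v$ and $K(s)=O_sK_0$. Let $v_s$ be the orthogonal projection of $v$ on $O_s\mathcal H$, and let the stage cost be $\pm\langle v_s,a\rangle$, with a uniformly random sign common to all states.

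At $\theta=0$, the policy has zero cost. Thus $Y=Q(s,a)=\pm\langle v_s,a\rangle$, Assumption 1 holds, and $g=\pm\mathbb E_s\|v_s\|^2$. The variables $\|v_s\|^2\in[0,1]$ are independent, with mean at least $1/2$. For a large enough state space, with probability at least $9/10$, we have $|g|\ge1/4$ and no state is visited twice.

Consider a reference run in which every return is replaced by zero. At each new state, $O_s$ is independent of the past, so Lemma 3 applies, with the applied projection as batch $k+1$. With probability at least $4/5$ overall, $|g|\ge1/4$ and every applied input is orthogonal to the corresponding $v_s$.

On this event, the actual runs for both signs coincide with the reference run, and $\hat g\,g\le0$ for at least one sign. The failure probability, averaged over the instances, is thus at least $2/5$, counting only instances with $|g|\ge1/4$. One of these instances proves the claim. ∎

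*Corollary 1:* Let $m\ge2$, let $\kappa$ be at most polynomial in $m$, and fix $\nu\in(0,1]$. Consider the budget $k$ needed to reach root-mean-square error $1/8$ in polynomially many steps. Up to constants depending on $\nu$ and on the degrees of the polynomials,

$$\min\{\kappa,(m/\log m)^{1/3}\}\ \lesssim\ k+1\ \lesssim\ \min\{\kappa\log m,\ m^{2/3+\nu}\log^3m\}.$$

*Proof:* Combine Theorems 2 and 3, noting that $\frac14\sqrt{2/5}>\frac18$. ∎

Theorem 3 concerns the setting of [10], in which the constraints may move with $\theta$ and the exploration must respect the current ones. It does not restrict a method that inspects the constraints directly, or one that is allowed to apply inputs feasible only for another $\theta$.

## VI. Example

Isotropic disturbances can fail on a much simpler set than that of Lemma 3. Consider

$$\min_a\ \sum_{i=1}^m(a_i-\theta+1)^2\quad\text{s.t.}\quad\theta\le a_1\le a_i,\quad i=2,\dots,m,$$

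with a single state and true stage cost $\pm a_1$. The policy is $\pi_\theta=(\theta,\dots,\theta)$, and $g=\pm1$. Take $\theta=0$ and a centered isotropic Gaussian disturbance $d$. Since $K$ is a cone, we may assume unit variance.

The first component of $e=\Pi(d)$ minimizes $(t-d_1)^2+\sum_{i\ge2}\max\{t-d_i,0\}^2$ over $t\ge0$. It is positive exactly when $d_1>\sum_{i\ge2}\max\{-d_i,0\}$. An exponential Markov bound gives

$$\mathbb P[e_1>0]\le\mathbb E\exp(2d_1)\,\big(\mathbb E\exp(-2\max\{-d_2,0\})\big)^{m-1}\le7.4\cdot0.7^{\,m-1}.$$

For $m=60$, this is below $10^{-8}$. With probability above $0.99$, a million experiments all return zero cost, whichever the sign. Exact knowledge of $\mu_e$ and $\Sigma_e$ in (4) cannot help, because the data do not depend on the sign.

The feasible set is nevertheless wide. For every $\rho>0$, it contains the ball of radius $\rho$ centered at $\bar x=\rho(1,3,\dots,3)$. With this center, the estimator (22) is exactly unbiased and its variance is polynomial in $m$. Theorem 1 finds such a center, with a polynomially smaller ball, without seeing the constraints.

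## VII. Conclusions

A correct deterministic policy gradient under convex constraints does not require estimating the moments of the projected exploration. A sublinear number of projections finds a nearby center around which isotropic exploration is feasible. In the worst case, a number of projections growing as a power of the dimension is unavoidable, and in high dimension the inverse width of the feasible set determines that number up to a logarithm.

Three limitations remain. For thin feasible sets, the exponent is only located between $1/3$ and $2/3$. The constants and the polynomial degree in Theorem 2(i) are large, so it is a complexity result and not yet a practical scheme. Finally, the analysis assumes exact projections on convex sets and does not cover nonconvex MPC.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

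[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1), 2009.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. *Annals of Applied Probability*, 2025.

[5] S. Bubeck, R. Eldan, and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete & Computational Geometry*, 59, 2018.

[6] S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth. Hybrid Monte Carlo. *Physics Letters B*, 195(2), 1987.

[7] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114, 2008.

[8] A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *ACM-SIAM Symposium on Discrete Algorithms*, 2005.

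[9] S. Gros and M. Zanon. Towards safe reinforcement learning using NMPC and policy gradients: Part II – Deterministic case. arXiv:1906.04034, 2019.

[10] S. Gros and M. Zanon. Bias correction in reinforcement learning via the deterministic policy gradient method for MPC-based policies. In *American Control Conference*, 2021.

[11] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2), 1988.

[12] A. B. Kordabad, H. N. Esfahani, and S. Gros. Bias correction in deterministic policy gradient using robust MPC. arXiv:2104.02413, 2021.

[13] H. Markgraf, S. Sawant, H. Krasowski, L. Schäfer, S. Gros, and M. Althoff. Safe reinforcement learning using action projection: Safeguard the policy or the environment? *Transactions on Machine Learning Research*, 2026.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

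[15] R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. In *Advances in Neural Information Processing Systems*, 2019.

[16] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. In *International Conference on Machine Learning*, 2014.

[17] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

[18] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
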